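\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xh}{\hat{x}}
\newcommand{\e}{\epsilon}
\newcommand{\nP}[1]{\Vert #1 \Vert_P}
\newcommand{\nw}[1]{\Vert #1 \Vert_w}
\newcommand{\nb}[1]{\Vert #1 \Vert_\circ}
\newcommand{\nt}[1]{\Vert #1 \Vert_2}
\newcommand{\halmos}{\hfill $\Box$ \medskip}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Optimal Number of Measurements for Compressed Sensing\\
With Groups of Unequal Size or Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
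\maketitle

\begin{abstract}
Ahsen and Vidyasagar proved error bounds for recovering a group $k$-sparse vector by minimizing a decomposable or $\gamma$-decomposable norm. We ask how many measurements such bounds require when the matrix may be designed freely. For every weighted group LASSO norm, on every partition into groups of size at most $k/2$, we determine this number up to absolute constants. If the noise may be amplified by a factor $D$, the groups split into bands on which $(\text{weight})/\sqrt{\text{size}}$ varies by a factor $D$, and the costs of the bands \emph{add}, although the bands share a single sparsity budget. In particular, when the group sizes span a ratio $\rho$, the unweighted group LASSO can need $\Theta(k+k\log\rho/\log D)$ measurements with the best possible matrix, while $O(k)$ suffice for the group restricted isometry property. It can then need more measurements than $\ell_1$-norm minimization. The lower bound holds for all $\gamma$-decomposable norms. The upper bound extends to those that are Euclidean on each group at the price of a factor $\gamma^{-2}$, which is shown to be optimal.
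\end{abstract}

\section{Introduction}

Compressed sensing is concerned with estimating a structured vector $x\in\R^n$ from a few measurements $y=Ax+\eta$, where $A\in\R^{m\times n}$ and $\nt{\eta}\le\e$. A standard estimate is
\begin{equation}\label{eq:prog}
\xh\in\argmin_{z\in\R^n}\nP{z}\quad\text{s.t.}\quad\nt{y-Az}\le\e ,
\end{equation}
where $\nP{\cdot}$ is a penalty norm. For $k$-sparse vectors and the $\ell_1$-norm, the restricted isometry property (RIP) makes the error proportional to $\e$ with $m=O(k\log(en/k))$ \cite{Candes}. No matrix with essentially fewer rows can do this \cite{LN,FPRU}.

Ahsen and Vidyasagar \cite{AV} extended the error bounds to group sparsity. The coordinates are partitioned into $g$ groups with sizes between $l_{\min}$ and $l_{\max}$, and $k$ bounds the \emph{total size} of the active groups. For any $\gamma$-decomposable penalty norm and any decomposable approximation norm $\Vert\cdot\Vert_A$, they obtain
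\begin{equation}\label{eq:AV}
\nt{\xh-x}\le D_1\sigma+D_2\e,\qquad \Vert\xh-x\Vert_A\le D_3\sigma+D_4\e ,
\end{equation}
where $\sigma$ is the $\Vert\cdot\Vert_A$-distance from $x$ to the group $k$-sparse vectors. Their hypothesis is a group version of the RIP, called GRIP. A random matrix has a fixed GRIP constant once $m$ is of order $k+s_{\max}\log g$, where $s_{\max}=\lfloor k/l_{\min}\rfloor$. However, the constant that is required depends on the norm. For the group LASSO norm $\sum_i\nt{z_{G_i}}$ it is of order $s_{\max}^{-1/2}$, and the resulting number of measurements is at least of order $ks_{\max}$.

Unequal groups have long been known to cause difficulty. Yuan and Lin \cite{YL} weight each group by the square root of its size, and Huang and Zhang \cite{HZ} report experiments with unequal groups in which the group LASSO does worse than the LASSO. RIP-type conditions that deteriorate with a ratio of sizes or weights appear in \cite{BH,TG,RV}; in \cite{BH}, such a deterioration is shown to be necessary for the RIP in levels. Rauhut and Ward \cite{RW} avoid it by matching the notion of sparsity to the weights. These results concern particular random ensembles or particular sufficient conditions. Lower bounds valid for all matrices are given in \cite{ADR,DU} for equal groups with equal weights, where they agree with the GRIP count.

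This leaves open whether the loss belongs to the matrix or to the penalty. We therefore fix the penalty and ask for the least number of rows of \emph{any} normalized matrix for which \eqref{eq:AV} holds. The answer has three parts.
\begin{enumerate}
\item For every $\gamma$-decomposable norm, the number of rows is at least a constant times an explicit sum, which has one term for each band of weights.
\item A block diagonal matrix attains this sum for every weighted group LASSO norm. For other norms it loses the square of a distortion parameter, and that loss is unavoidable in general.
\item For the unweighted group LASSO and a fixed $D_2$, the worst-case cost of unequal sizes is exactly of order $k\log(l_{\max}/l_{\min})$. With Gaussian matrices it can be of order $kl_{\max}/l_{\min}$.
\end{enumerate}
We know of no earlier lower bound, valid for all matrices, that grows with the spread of the sizes or weights.

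\section{Preliminaries}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural. The vector $z_\Lambda$ agrees with $z$ on $\Lambda$ and vanishes elsewhere.

Let $\G=\{G_1,\dots,G_g\}$ be a partition of $\{1,\dots,n\}$ and put $l_i=|G_i|$. Except in Proposition \ref{prop:grip}, we assume $l_i\le k/2$ for all $i$. A set is \textbf{group $k$-sparse} if it is a union of groups and has at most $k$ elements. A vector is group $k$-sparse if it is supported in such a set. We write $\sigma_{k,\G}(x,\Vert\cdot\Vert)$ for the minimum of $\Vert x-x_\Lambda\Vert$ over group $k$-sparse sets $\Lambda$.

\begin{definition}[\cite{AV}]
Let $\gamma\in(0,1]$. The norm $\nP{\cdot}$ is \textbf{$\gamma$-decomposable} if $\nP{u+v}\ge\nP{u}+\gamma\nP{v}$ for all $u,v$ supported in disjoint unions of groups. It is \textbf{decomposable} if one can take $\gamma=1$.
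\end{definition}

Fix such a norm. Let $w_i$ and $\underline{w}_i$ be the largest and smallest values of $\nP{z}$ over Euclidean unit vectors supported in $G_i$, and define
\[
\nw{z}=\sum_{i=1}^g w_i\nt{z_{G_i}},\qquad
\beta_i=\frac{w_i}{\sqrt{l_i}},\qquad
\Delta=\frac1\gamma\max_i\frac{w_i}{\underline{w}_i}.
\]
We call $\beta_i$ the \textbf{scale} of $G_i$ and $\Delta$ the \textbf{distortion} of the norm. A weighted group LASSO norm $\nw{\cdot}$ has $\Delta=1$, whatever its weights. If $u,v$ are supported in disjoint unions of groups, then adding the groups of $v$ one at a time gives
\begin{equation}\label{eq:sand}
\nP{u}+\Delta^{-1}\nw{v}\le\nP{u+v}\le\nP{u}+\nw{v}.
\end{equation}
In particular, setting some groups to zero cannot increase $\nP{\cdot}$. Hence changing the signs of some groups changes $\nP{\cdot}$ by a factor of at most $2$.

The \textbf{balanced norm} $\nb{z}=\sum_i\sqrt{l_i}\,\nt{z_{G_i}}$ has all scales equal to one. If $z$ is supported in a union of groups $\Lambda$, then
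\begin{equation}\label{eq:bal}
\Vert z\Vert_1\le\nb{z}\le\sqrt{|\Lambda|}\,\nt{z}.
\end{equation}

We use two classical theorems. The symbol $\zeta$ denotes a standard Gaussian vector of the appropriate dimension.

\medskip\noindent\textbf{Kashin's theorem} \cite{Kashin}. \emph{For every $N$, the space $\R^N$ has a subspace of dimension at least $N/2$ on which $\Vert z\Vert_1\ge c\sqrt N\nt{z}$.}

\medskip\noindent\textbf{Gordon's theorem} (\cite{Gordon} and Gaussian concentration; see \cite[Chapter 3]{LT}). \emph{Let $F$ be a seminorm on $\R^p$ with $F\le\nt{\cdot}$, let $T$ be a closed subset of the unit sphere of $\R^q$, and put $\omega(T)=\E\max_{h\in T}\langle\zeta,h\rangle$. If $\Gamma\in\R^{p\times q}$ has i.i.d.\ standard Gaussian entries, then with probability at least $1-2e^{-t^2/2}$,}
\[
|F(\Gamma h)-\E F(\zeta)|\le\omega(T)+t\quad\text{for all }h\in T.
\]

\section{Problem Formulation}

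Multiplying $A$ by a large number would make the noise irrelevant, so some normalization is needed.

\begin{definition}
The matrix $A$ is \textbf{$D$-robust} for $\nP{\cdot}$ if its columns have Euclidean norm at most one and, for all group $k$-sparse $x$, all $\e\ge0$ and all $\eta$ with $\nt{\eta}\le\e$, every solution of \eqref{eq:prog} satisfies $\nt{\xh-x}\le D\e$. The least number of rows of a $D$-robust matrix is denoted by $m^*(D)$.
\end{definition}

This is the first bound in \eqref{eq:AV} with $\sigma=0$ and $D_2=D$. Taking $y=Az$ and $\e=\nt{A(z-x)}$ shows that a $D$-robust matrix has the following property.
\begin{itemize}
\item[(W)] For every group $k$-sparse $x$ and every $z\in\R^n$, there is an $\xh$ such that $\nP{\xh}\le\nP{z}$ and $\nt{\xh-x}\le D\nt{A(z-x)}$.
\end{itemize}
Our lower bounds for $D$-robust matrices use only (W) and the normalization of the columns.

Next we define the quantity that governs $m^*(D)$. For a family $\cC\subseteq\G$, let $n(\cC)$ be the number of coordinates that it covers, and let $n_l(\cC)$ be the number covered by its groups of size exactly $l$. The \textbf{complexity} of $\cC$ is
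\[
H_k(\cC)=\max\Big\{\min\{k,n(\cC)\},\ \max_{l\ge1}\frac kl\log\frac{n_l(\cC)}{k}\Big\},
\]
where $\log0=-\infty$. For $g$ groups of size $l$ and $k=sl\le n$, this is of the familiar order $k+s\log(g/s)$. For $R\ge2$, define the \textbf{bands} and their total complexity by
\[
\cC_j(R)=\{G_i: R^j\le\beta_i<R^{j+1}\},\qquad
\cH(R)=\sum_{j\in\mathbb Z}H_k(\cC_j(R)).
\]
Note that every band is given the full budget $k$. It follows directly from the definitions that
\begin{equation}\label{eq:mono}
\cH(R)\le2\cH(R^2),\qquad H_K(\cC)\le (K/k)H_k(\cC)\quad\text{for real }K\ge k .
\end{equation}

\section{Main Results}

We state three theorems and three corollaries, and then discuss them.

\begin{theorem}\label{thm:lower}
Let $\nP{\cdot}$ be $\gamma$-decomposable with distortion $\Delta$. If $A\in\R^{m\times n}$ is $D$-robust, then
\[
m\ge c\,\cH(R)\quad\text{for every }R\ge\max\{2,D,\Delta\}.
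\]
If it is only assumed that every group $k$-sparse $x$ solves \eqref{eq:prog} when $y=Ax$ and $\e=0$, then $m\ge cH_k(\G)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\nP{\cdot}$ be $\gamma$-decomposable with distortion $\Delta$, and let $R\ge2$. There is a matrix $A$ with at most $C\Delta^2\cH(R)$ rows such that $\nt{Az}\le\nt{z}$ for all group $k$-sparse $z$, and the following holds. For all $x\in\R^n$ and $\nt{\eta}\le\e$, every solution of \eqref{eq:prog} satisfies
\[
\nt{\xh-x}\le\frac{\sigma}{\beta_{\min}\sqrt k}+C\Delta R\,\e,\qquad
\nw{\xh-x}\le4\Delta\sigma+C\Delta^2\beta_{\max}\sqrt k\,\e ,
\]
where $\sigma=\sigma_{k,\G}(x,\nw{\cdot})$, and $\beta_{\min},\beta_{\max}$ are the smallest and largest scales.
\end{theorem}

The factor $\Delta^2$ cannot be reduced, however many bands there are.

\begin{theorem}\label{thm:gamma}
Let $0<\gamma\le1/4$, $D\ge17$, and let $J$ be a positive integer. For every sufficiently large even $k$, there are a partition and a $\gamma$-decomposable norm, with $\Delta=1/\gamma$ and exactly $J$ nonempty bands $\cC_j(D)$, such that
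\[
m^*(D)\ge n/2\ge\Delta^2\cH(D)/128 .
\]
\end{theorem}

\begin{corollary}\label{cor:w}
\textbf{(Weighted Group LASSO)} There is an absolute constant $D_0\ge17$ such that every $\gamma$-decomposable norm satisfies $c\cH(D)\le m^*(D)\le C\Delta^2\cH(D)$ for $D\ge D_0\Delta^2$. In particular, for every weighted group LASSO norm and every $D\ge D_0$,
\[
m^*(D)\asymp\cH(D).
\]
\end{corollary}

\begin{corollary}\label{cor:gl}
\textbf{(Group LASSO)} Let $\nP{z}=\sum_i\nt{z_{G_i}}$, $\rho=l_{\max}/l_{\min}$ and $D\ge D_0$. Then
\[
m^*(D)\le C\Big[k\Big(1+\frac{\log\rho}{\log D}\Big)+s_{\max}\log g\Big].
\]
Suppose in addition that $l_{\min}$ and $l_{\max}$ are powers of two, that $l_{\min}\ge\log g$, and that $n_l(\G)\ge k$ for every power of two $l\in[l_{\min},l_{\max}]$. Then
\[
m^*(D)\asymp k\Big(1+\frac{\log\rho}{\log D}\Big),
\]
whereas the balanced norm on the same partition has $m^*(D)\asymp k$.
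\end{corollary}

\begin{corollary}\label{cor:l1}
\textbf{(Conventional Sparsity)} Let all groups be singletons, let $n\ge2k$, and let $\nP{z}=\sum_i i^\alpha|z_i|$ with $0<\alpha\le1$. Then, for $D\ge D_0$,
\[
m^*(D)\asymp k\log\frac{n}{k}\,\Big(1+\frac{\alpha\log(n/k)}{\log D}\Big).
\]
\end{corollary}

We make several comments on these statements.
\begin{enumerate}
\item Let $k=4^p$ be large. For each power of two $l\in[\sqrt k,k/2]$, take groups of size $l$ covering $qk$ coordinates, where $q$ is an integer with $1\le q\le k$. Then GRIP with a fixed constant is available with $O(k)$ rows, but for fixed $D$ the group LASSO needs order $k\log k$. If $q=k$, this is of order $k\log(n/k)$, so the benefit of group sparsity is lost for every matrix. If $q=1$, it is of order $n$, while $\ell_1$-norm minimization needs only $O(k\log\log k)$ measurements.

\item For the group LASSO, Theorem \ref{thm:upper} with $R=2$ gives \eqref{eq:AV} with $D_1=\sqrt{l_{\max}/k}$, $D_2=C$, $D_3=4$ and $D_4=C\sqrt{s_{\max}}$. Up to absolute factors, these are no worse than the constants of \cite[Corollary 5]{AV}. The number of rows is $O(k\log(2\rho)+s_{\max}\log g)$.

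\item The balanced norm has a single band, so that $m^*(D)\asymp H_k(\G)$. By the last part of Theorem \ref{thm:lower}, no $\gamma$-decomposable norm improves on this order, even without noise and however small $\gamma$ is. This covers the sparse group LASSO and the tree-structured norms of \cite{AV}.

\item The loss cannot be removed by tuning. Suppose $y=Az$. Every solution of \eqref{eq:prog}, with any tolerance, satisfies $\nP{\xh}\le\nP{z}$. So does every minimizer of $\nt{y-Au}^2+\lambda\nP{u}$ with any $\lambda>0$. Thus (W) holds if either estimate achieves the error $D\nt{\eta}$, even with a parameter chosen by an oracle that knows $x$ and $\eta$.
\end{enumerate}

\section{Proofs of Main Results}

The proof of Theorem \ref{thm:lower} rests on three lemmas. Each band supplies a packing, as in the volume argument of \cite{LN,FPRU}. The main step is to construct one norm on $\R^m$ in which all these packings can be superposed without loss. For $t>0$, define
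\[
\nu_t(y)=\min_{z\in\R^n}\big\{\nP{z}+t\nt{y-Az}\big\}.
\]
This is a norm on $\R^m$, and $\nu_t(Ax)\le\min\{\nP{x},t\nt{Ax}\}$.

\begin{lemma}\label{lem:iso}
Suppose (W) holds. If $v$ is supported in a group $k$-sparse set $\Lambda$ and $t\ge D(\sum_{G_i\subseteq\Lambda}w_i^2)^{1/2}$, then $\nu_t(Av)=\nP{v}$.
\end{lemma}

\noindent\textbf{Proof:}
Given $z$, take $\xh$ from (W) with $x=v$. By \eqref{eq:sand} and the Cauchy--Schwarz inequality,
\[
\nP{z}\ge\nP{\xh}\ge\nP{\xh_\Lambda}\ge\nP{v}-\nw{(\xh-v)_\Lambda}\ge\nP{v}-t\nt{A(z-v)} .
\]
Hence $\nu_t(Av)\ge\nP{v}$. The reverse inequality always holds.
\halmos

The next lemma borrows a device from real interpolation, namely the comparison of the $J$- and $K$-methods \cite[Chapter 3]{BL}. The norm $\nu_t$ plays the role of the $K$-functional.

\begin{lemma}\label{lem:sum}
Let $M=65$. Let $\cX_1,\dots,\cX_J\subset\R^n$ be finite nonempty sets, and let $0<p_j\le t_j$ satisfy $p_{j+1}\ge M^2t_j$. Suppose that, for all $x\in\cX_j$ and $x'\in\cX_j\setminus\{x\}$,
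\[
\nP{x}\le1,\qquad\nt{Ax}\le1/p_j,\qquad\nu_{t_j}(Ax-Ax')\ge1/8 .
\]
Then $\sum_j\log|\cX_j|\le m\log34$.
\end{lemma}

\noindent\textbf{Proof:}
Define the norm $\nu(y)=\max_jM^{-j}\nu_{t_j}(y)$. To each tuple $(x_1,\dots,x_J)\in\prod_j\cX_j$ assign the point $y=\sum_iM^iAx_i$. For $i>j$ we have $p_i\ge M^{2(i-j)}t_j$. Hence, for all $i$ and $j$,
\[
M^{-j}\nu_{t_j}(M^iAx_i)\le M^{i-j}\min\{1,t_j/p_i\}\le M^{-|i-j|}.
\]
Since $\sum_{i\ne j}M^{-|i-j|}\le1/32$, every point satisfies $\nu(y)\le33/32$. If two tuples differ in position $j$, their points satisfy
\[
\nu(y-y')\ge M^{-j}\nu_{t_j}(y-y')\ge\tfrac18-\tfrac2{32}=\tfrac1{16}.
\]
The open $\nu$-balls of radius $1/32$ around the points are therefore disjoint, and lie in a ball of radius $34/32$. Comparing volumes gives $\prod_j|\cX_j|\le34^m$.
\halmos

\begin{lemma}\label{lem:pack}
Suppose the columns of $A$ have norm at most one. Let $\cC$ be a nonempty family of groups with scales at least $b>0$, and put $\kappa=\min\{k,n(\cC)\}$. There is a finite set $\cX\subset\R^n$ with $\log|\cX|\ge cH_k(\cC)$ such that, for distinct $x,x'\in\cX$,
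\[
\nP{x}\le1,\qquad\nt{Ax}\le\frac{C\Delta}{b\sqrt\kappa},\qquad\nP{x-x'}\ge\frac18,
\]
and $x-x'$ is supported in a union of members of $\cC$ with at most $\kappa$ elements.
\end{lemma}

\noindent\textbf{Proof:}
Write $H=H_k(\cC)$. Suppose first that $H\le5\kappa$. Since $l_i\le k/2$, some union $\Lambda$ of members of $\cC$ satisfies $\kappa/2\le|\Lambda|\le\kappa$. The Gram matrix of the columns indexed by $\Lambda$ has trace at most $|\Lambda|$, so at most $|\Lambda|/4$ of its eigenvalues exceed $4$. Intersect the span of the remaining eigenvectors with the subspace given by Kashin's theorem. This yields a subspace $E\subseteq\R^\Lambda$ of dimension at least $\kappa/8$ on which, by \eqref{eq:bal} and \eqref{eq:sand},
\[
\nt{Ax}\le2\nt{x}\le\frac{C\nb{x}}{\sqrt\kappa}\le\frac{C\Delta}{b\sqrt\kappa}\nP{x}.
\]
Let $\cX$ be a maximal $\frac12$-separated subset of the unit ball of $(E,\nP{\cdot})$. By volume, it has at least $2^{\kappa/8}$ elements.

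Now suppose that $H>5\kappa$. Then $\kappa=k$, and $H=(k/l)\log(n_l/k)$ for some $l$ with $n_l=n_l(\cC)\ge e^5k$. Choose one coordinate from each of the $q=n_l/l$ groups of size $l$ in $\cC$, and put $s=\lfloor k/(2l)\rfloor\ge k/(4l)$. A random $s$-subset of these coordinates meets a fixed one in at least $s/4$ elements with probability at most $2^s(s/q)^{s/4}$. Greedy selection thus gives a family $\mathcal S$ of $s$-subsets, any two of which share fewer than $s/4$ elements, with
\[
\log|\mathcal S|\ge\frac s4\log\frac{q}{16s}\ge\frac{k}{16l}\log\frac{n_l}{8k}\ge\frac H{32}.
\]

Fix $S\in\mathcal S$. As in Lozanovskii's factorization \cite{Loz}, let $a$ maximize $\prod_{i\in S}a_i$ among nonnegative vectors supported in $S$ with $\nP{a}\le1$. For nonempty $T\subseteq S$, the derivative of $\sum_{i\in S}\log a_i$ along the segment from $a$ to $a_T/\nP{a_T}$ equals $|T|/\nP{a_T}-s$. It cannot be positive, so
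\begin{equation}\label{eq:loz}
\nP{a_T}\ge|T|/s .
\end{equation}
By \eqref{eq:sand}, $\sum_ia_i\le\Delta/(b\sqrt l)$. Hence the set $S_0=\{i\in S:a_i\le4\Delta/(bs\sqrt l)\}$ has at least $3s/4$ elements, and $\nt{a_{S_0}}\le8\Delta/(b\sqrt k)$.

Obtain $x^S$ from $\frac12a_{S_0}$ by changing signs so that $\nt{Ax^S}^2\le\nt{x^S}^2$. This is possible because the inequality holds on average over random signs. Then $\nP{x^S}\le1$. For $S'\in\mathcal S\setminus\{S\}$, restricting to the groups that meet $S_0\setminus S'$ and using \eqref{eq:loz} gives
\[
\nP{x^S-x^{S'}}\ge\tfrac14\nP{a_{S_0\setminus S'}}\ge\tfrac18 .
\]
The difference is supported in at most $2s$ groups, of total size at most $k$. So $\cX=\{x^S:S\in\mathcal S\}$ has the required properties.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
For each nonempty band $\cC_j=\cC_j(R)$, put
\[
H_j=H_k(\cC_j),\qquad\kappa_j=\min\{k,n(\cC_j)\},\qquad\tau_j=R^j\sqrt{\kappa_j}.
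\]
Let $\cX_j$ be given by Lemma \ref{lem:pack} with $b=R^j$. As $\Delta\le R$, its elements satisfy $\nt{Ax}\le1/p_j$, where $p_j=\tau_j/(C_1R)$ and $C_1\ge1$ is absolute. A union of members of $\cC_j$ with at most $\kappa_j$ elements has $\sum w_i^2\le R^2\tau_j^2$. As $D\le R$, Lemma \ref{lem:iso} gives $\nu_{t_j}(Ax-Ax')\ge1/8$ for distinct $x,x'\in\cX_j$, where $t_j=R^2\tau_j$. Lemma \ref{lem:sum} now shows that
\begin{equation}\label{eq:sep}
\sum_{j\in I}H_j\le Cm
\end{equation}
whenever any two of the numbers $\tau_j$, $j\in I$, differ by a factor of at least $M^2C_1R^3$.

It remains to select such sets $I$. Place $j$ in bin $r$ if $R^r\le\tau_j<R^{r+1}$, that is, if
\[
R^{2(r-j)}\le\kappa_j<R^{2(r-j+1)}.
\]
Call the smallest index $j_0$ in a nonempty bin its leader. Every other index $j$ in that bin satisfies $\kappa_j<R^{-2(j-j_0-1)}\kappa_{j_0}$. In particular $\kappa_j<k$, so that $H_j=\kappa_j$. The sum of $H_j$ over the bin is therefore at most $H_{j_0}+\frac43\kappa_{j_0}\le\frac73H_{j_0}$.

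Fix an absolute integer $r_0$ with $2^{r_0-4}\ge M^2C_1$. The leaders of the bins in one residue class modulo $r_0$ have values of $\tau_j$ separated by factors of at least $R^{r_0-1}\ge M^2C_1R^3$. Applying \eqref{eq:sep} to each residue class gives $\cH(R)\le\frac73r_0Cm$.

For the last assertion, rescale $A$ so that its columns have norm at most one, and apply Lemma \ref{lem:pack} to $\cC=\G$. In the quotient norm $y\mapsto\min\{\nP{z}:Az=y\}$ on the range of $A$, the points $Ax$, $x\in\cX$, lie in the unit ball and are $\frac18$-separated. Hence $|\cX|\le17^m$.
\halmos

For Theorem \ref{thm:upper} we measure each band separately. The bands still interact, because they share the tolerance $\e$, and a band with small weights may have to fit its noise almost exactly. For this reason each block is given a quotient property in the sense of Wojtaszczyk \cite{Woj}. This is part (c) of the next lemma. Part (b) is the usual width property; compare \cite{CM}.

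\begin{lemma}\label{lem:block}
Let $\cC$ be a nonempty family of groups of size at most $K$, and let $N=n(\cC)$. There is a matrix $B$ with $N$ columns and at most $CH_K(\cC)$ rows such that:
\begin{enumerate}
\item[(a)] $\nt{Bz}\le\nt{z}$ for all group $K$-sparse $z$;
\item[(b)] $\nt{h}\le4\nt{Bh}+\nb{h}/(4\sqrt K)$ for all $h$;
\item[(c)] for every $e$, there is a $u$ with $Bu=e$ and $\nb{u}\le C\sqrt K\nt{e}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
We choose an absolute constant $C_2$, and then a much larger absolute constant $L$. If $N<LK$, the identity matrix works by \eqref{eq:bal}. So assume $N\ge LK$, and write $H=H_K(\cC)=\theta K$ with $\theta\ge1$. Then $n_l(\cC)\le Ke^{\theta l}$ for all $l$, with equality for some $l$ if $\theta>1$. Let $m=\lceil C_2H\rceil$, let $\Phi\in\R^{m\times N}$ be standard Gaussian, and put $B=\Phi/(2\sqrt m)$.

Let $T$ be the set of Euclidean unit vectors with $\nb{h}\le4\sqrt K$, and let $t=1+\sqrt{2\theta+2}\le3\sqrt\theta$. For $h\in T$,
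\[
\langle\zeta,h\rangle\le4t\sqrt K+\Big(\sum_i\big(\nt{\zeta_{G_i}}-t\sqrt{l_i}\big)_+^2\Big)^{1/2}.
\]
Integrating the tail bound $\Pr\{\nt{\zeta_{G_i}}>\sqrt{l_i}+r\}\le e^{-r^2/2}$ shows that the $i$th summand has expectation at most $2e^{-(\theta+1)l_i}$. These expectations add up to at most $2K\sum_{l\ge1}e^{-l}\le2K$. Thus $\omega(T)\le14\sqrt H$. By Gordon's theorem, if $C_2$ is large enough, then with probability at least $1-2e^{-2}$ we have $\frac14\le\nt{Bh}\le1$ on $T$. This implies (a) and (b).

For (c), let $F(\xi)$ be the maximum of $\nt{\xi_\Lambda}$ over group $LK$-sparse sets $\Lambda$. We claim that $(\E F(\zeta))^2\ge c\sqrt L\,H$ for large $L$. If $\theta\le\sqrt L$, it suffices to use a single $\Lambda$ with at least $(L-1)K$ elements. If $\theta>\sqrt L$, take $l$ with $n_l(\cC)=Ke^{\theta l}$. Divide the groups of size $l$ into $r=\lfloor LK/l\rfloor$ batches, each with at least $\lfloor e^{\theta l}/L\rfloor\ge e^{\theta l/2}$ groups. The largest value of $\nt{\zeta_{G_i}}$ in a batch has expectation at least $c\sqrt{\theta l}$. Selecting the maximizing group from each batch and applying Jensen's inequality gives $(\E F(\zeta))^2\ge cr\theta l\ge cLH$. This proves the claim.

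Choose $L$ so that $\E F(\zeta)\ge4\sqrt m$. Apply Gordon's theorem to $\Phi^t$ and the whole unit sphere of $\R^m$. With probability at least $1-2e^{-2}$, we obtain $F(\Phi^t\lambda)\ge\sqrt m\nt{\lambda}$ for all $\lambda$. Consequently
\[
\max_{\nb{u}\le1}\langle\lambda,Bu\rangle=\max_i\frac{\nt{(B^t\lambda)_{G_i}}}{\sqrt{l_i}}\ge\frac{F(B^t\lambda)}{\sqrt{LK}}\ge\frac{\nt{\lambda}}{2\sqrt{LK}} .
\]
So the convex set $\{Bu:\nb{u}\le1\}$ contains the Euclidean ball of radius $1/(2\sqrt{LK})$, which is (c). Since $4e^{-2}<1$, some $\Phi$ has all three properties.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:upper}:}
Put $K=\Delta^2k$. For each nonempty band $\cC_j(R)$, let $B_j$ be given by Lemma \ref{lem:block}, let $b_j$ be the largest scale in the band, and let $z^{(j)}$ denote the restriction of a vector $z$ to the band. Let $W$ multiply the coordinates in $G_i$ by $\beta_i$, so that $\nw{z}=\nb{Wz}$. Define the block diagonal matrix $A$ by
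\[
Az=\big(b_j^{-1}B_jWz^{(j)}\big)_j .
\]
By \eqref{eq:mono} it has at most $C\Delta^2\cH(R)$ rows. By (a), $\nt{Az}\le\nt{z}$ for group $k$-sparse $z$.

Let $h=\xh-x$ and let $e_j$ be the $j$th block of $Ah$. Then $\sum_j\nt{e_j}^2\le4\e^2$. Choose a group $k$-sparse set $\Lambda$ with $\nw{x-x_\Lambda}=\sigma$. Fix $j$, let $S$ and $T$ be the sets of coordinates of band $j$ inside and outside $\Lambda$, and put $\sigma_j=\nw{x_T}$.

By (c), there is a vector $u$ supported in band $j$ such that $Au=Ah^{(j)}$ and $\nw{u}\le C\sqrt Kb_j\nt{e_j}$. Put $v=\xh-\xh_T$. The vector
\[
z=\xh-h^{(j)}+u=v-h_S+x_T+u
\]
satisfies $Az=A\xh$, so it is feasible for \eqref{eq:prog}. By optimality and \eqref{eq:sand},
\[
\nP{v}+\Delta^{-1}\nw{\xh_T}\le\nP{\xh}\le\nP{z}\le\nP{v}+\nw{h_S}+\sigma_j+\nw{u}.
\]
Cancelling $\nP{v}$ removes all the other bands from the inequality. Let $f=Wh^{(j)}$. Then $\nw{h_S}\le\sqrt k\nt{f}$ by \eqref{eq:bal}, and therefore
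\[
\nb{f}\le\nw{h_S}+\nw{\xh_T}+\sigma_j\le2\sqrt K\nt{f}+2\Delta\sigma_j+C\Delta\sqrt Kb_j\nt{e_j}.
\]
On the other hand, (b) gives $\nt{f}\le4b_j\nt{e_j}+\nb{f}/(4\sqrt K)$. Combining the two inequalities yields
\[
\nw{h^{(j)}}=\nb{f}\le4\Delta\sigma_j+C\Delta^2\sqrt k\,b_j\nt{e_j},\qquad
\nt{f}\le\frac{\sigma_j}{\sqrt k}+C\Delta b_j\nt{e_j}.
\]
Every scale in the band is at least $\max\{\beta_{\min},b_j/R\}$. Hence
\[
\nt{h^{(j)}}\le\frac{\sigma_j}{\beta_{\min}\sqrt k}+C\Delta R\nt{e_j}.
\]
Finally, $\sum_j\sigma_j=\sigma$ and $\sum_jb_j^2\le3\beta_{\max}^2$. The two error bounds follow from the Minkowski and Cauchy--Schwarz inequalities, respectively.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:gamma}:}
Let $q=\lfloor1/(16\gamma^2)\rfloor$ and $l=k/2\ge\log q$. Take $J$ families, each consisting of $q$ groups of size $l$, with index sets $I_1,\dots,I_J$. Define
\[
\nP{z}=\sum_{j=1}^JD^{3j}\Big[\gamma\sum_{i\in I_j}\nt{z_{G_i}}+(1-\gamma)\max_{i\in I_j}\nt{z_{G_i}}\Big].
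\]
This norm is $\gamma$-decomposable, with $w_i=\underline w_i=D^{3j}$ for $i\in I_j$. Each family is a band of complexity at most $k$. Since $q\ge1/(32\gamma^2)$, we have $n/2=Jqk/4\ge\Delta^2\cH(D)/128$.

Let $A$ be $D$-robust, and write $h^{(j)}$ for the restriction of $h$ to family $j$. The trace argument in Lemma \ref{lem:pack}, applied to each family, gives a subspace of codimension at most $n/4$ on which $\nt{Ah^{(j)}}\le2\nt{h^{(j)}}$ for all $j$. Let $E$ be its intersection with $\ker A$.

Take $h\in E$ and $i\in I_j$ with $h_{G_i}\ne0$. For large $\lambda>0$, put $v=-\lambda h_{G_i}$ and $z=v+\sum_{r\le j}h^{(r)}$. Lemma \ref{lem:iso} gives $\nP{v}\le\nP{z}+Dw_i\nt{A(z-v)}$. Here $A(z-v)=-\sum_{r>j}Ah^{(r)}$, and the maximum in the $j$th term of $\nP{z}$ is attained at $i$. Dividing by $w_i$ and using $\gamma\sqrt q\le1/4$, we obtain
\[
\nt{h_{G_i}}\le\tfrac14\nt{h^{(j)}}+2\sum_{r<j}D^{-3(j-r)}\nt{h^{(r)}}+2D\sum_{r>j}\nt{h^{(r)}} .
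\]
In terms of $\tilde h=\sum_jD^{2j}h^{(j)}$, this implies
\[
\nt{\tilde h_{G_i}}\le\Big(\frac14+\frac2{D-1}+\frac{2D}{D^2-1}\Big)\nt{\tilde h}\le\frac12\nt{\tilde h}.
\]
Thus every diagonal entry of the orthogonal projection onto $\{\tilde h:h\in E\}$ is at most $1/4$. Taking the trace gives $n-m-n/4\le\dim E\le n/4$, so $m\ge n/2$.
\halmos

\noindent\textbf{Proof of Corollary \ref{cor:w}:}
The lower bound is Theorem \ref{thm:lower} with $R=D$. For the upper bound, use Theorem \ref{thm:upper} with $R=\sqrt D$, together with \eqref{eq:mono}. The resulting matrix has columns of norm at most one, and $C\Delta\sqrt D\le D$ if $D_0$ is large enough.
\halmos

\noindent\textbf{Proof of Corollary \ref{cor:gl}:}
Here $\beta_i=l_i^{-1/2}$, so a band consists of the groups with sizes in an interval $(D^{2r-2},D^{2r}]$. At most $2+\log\rho/(2\log D)$ bands are nonempty. Since $n_l(\G)/k\le g$, a band whose smallest group has size $l$ has complexity at most $k+(k/l)\log g$. The second terms are dominated by a geometric series with sum $O(s_{\max}\log g)$. This proves the upper bound.

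Under the additional hypotheses, $(k/l_{\min})\log g\le k$. Each band contains at most $1+2\log_2D$ of the $1+\log_2\rho$ sizes that are powers of two, and a band containing one of them has complexity at least $k$. This gives the matching lower bound. For the balanced norm, $\cH(D)=H_k(\G)=k$.
\halmos

\noindent\textbf{Proof of Corollary \ref{cor:l1}:}
The bands are the sets of indices in $[Q^j,Q^{j+1})$, where $Q=D^{1/\alpha}\ge17$. Put $\ell=\log(n/k)$. The bands with $Q^{j+1}\le k$ contribute at most $k$ in total. There are at most $2+\ell/\log Q$ other nonempty bands, each contributing $O(k\ell)$.

Conversely, one of the last two bands has at least $n/4$ elements and contributes at least $ck\ell$. Moreover, at least $\ell/(2\log Q)-2$ of the intervals lie in $[\sqrt{nk},n]$. Each of these contains at least $\sqrt{nk}$ indices and contributes at least $k\ell/2$. Hence $\cH(D)\asymp k\ell(1+\ell/\log Q)$.
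\halmos

\section{Bounds for GRIP and for Random Matrices}

The matrices in Theorem \ref{thm:upper} are adapted to the penalty. In this section we show by two elementary examples that neither the GRIP constant alone nor an i.i.d.\ Gaussian matrix gives the logarithmic dependence of Corollary \ref{cor:gl}. In both examples, $\nP{z}=\sum_i\nt{z_{G_i}}$.

The GRIP constant $\delta_{2k}$ is the least $\delta$ such that $\big|\nt{Az}^2-\nt{z}^2\big|\le\delta\nt{z}^2$ for all group $2k$-sparse $z$. The compressibility condition of \cite[Corollary 5]{AV} is $\delta_{2k}<1/(\sqrt{2s_{\max}}+1)$, and groups of size up to $k$ are allowed there. The first example shows that, as a function of $s_{\max}$, this threshold cannot be raised by more than a factor $\sqrt2+o(1)$. It uses a matrix with a one-dimensional kernel, as in \cite{DG}.

\begin{proposition}\label{prop:grip}
Let $k=N^2$ for an integer $N\ge2$, and let $\G$ consist of $k$ singletons and $N$ groups of size $k$. There is a matrix with $\delta_{2k}\le1/\sqrt{s_{\max}}$ for which some group $k$-sparse $x$ is not the unique solution of \eqref{eq:prog} with $y=Ax$ and $\e=0$.
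\end{proposition}

\noindent\textbf{Proof:}
Let $x$ equal $1/N$ on each singleton and vanish elsewhere. Let $v$ vanish on the singletons and have Euclidean norm one on each large group. Then $\nP{x}=\nP{v}=N$. The unit vector $u=(x-v)/\sqrt{N+1}$ satisfies $\nt{u_\Lambda}^2\le2/(N+1)$ for every group $2k$-sparse set $\Lambda$. Hence $A=\sqrt{1+1/N}\,(I-uu^t)$ has $\delta_{2k}\le1/N=1/\sqrt{s_{\max}}$, and $Ax=Av$.
\halmos

\begin{proposition}\label{prop:gauss}
Suppose that the groups of size $l_{\min}$ cover at least $k$ coordinates, and those of size $l_{\max}$ cover $N\ge s_{\max}l_{\max}$ coordinates. Let $A$ have i.i.d.\ standard Gaussian entries and $m<s_{\max}l_{\max}/16$ rows. Then there is a fixed group $k$-sparse $x$ that, with probability at least $1-2e^{-m/2}$, does not solve \eqref{eq:prog} with $y=Ax$ and $\e=0$.
\end{proposition}

\noindent\textbf{Proof:}
Let $x$ have Euclidean norm one on each of $s=s_{\max}$ groups of size $l_{\min}$, and vanish elsewhere. By the standard one-sided Gaussian deviation bounds, the following two events hold together with the stated probability: $\nt{Ax}\le2\sqrt{ms}$, and the $m\times N$ submatrix belonging to the largest groups has least singular value at least $\sqrt N-2\sqrt m\ge\sqrt N/2$. So $Az=Ax$ for some $z$ supported in those groups with $\nt{z}\le4\sqrt{ms/N}$. Then
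\[
\nP{z}\le\sqrt{N/l_{\max}}\,\nt{z}\le4\sqrt{ms/l_{\max}}<s=\nP{x}.
\]
Thus $x$ is not a minimizer.
\halmos

To illustrate, return to the partition in the first comment of Section 4, with $q=k$ and fixed $D$. The group LASSO needs at least order $k^{3/2}$ measurements with a Gaussian matrix, and exactly order $k\log k$ with the best matrix. The balanced norm needs order $k$.

\section{Conclusions}

We have determined, up to absolute constants, the number of measurements needed for uniform robust recovery by any weighted group LASSO norm. It is the sum of the complexities of the bands into which the weights divide the groups. Designing the matrix reduces the cost of unequal groups from polynomial to logarithmic in the ratio of their sizes, and no design reduces it further. For general $\gamma$-decomposable norms our bounds differ by the factor $\Delta^2$, which is attained in the worst case. They do not determine the optimal number for an individual norm of large distortion, such as the sparse group LASSO norm on long groups.

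\end{document}
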